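# A Short Convergence Proof for Online Convolutional Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order online method for convolutional dictionary learning approximately minimizes a weighted average of quadratic surrogates. Liu, Garcia-Cardona, Wohlberg, and Yin showed that, almost surely, its objective values converge and its iterates approach the stationary set. The established argument for such results combines a uniform law of large numbers with a rate, a quasi-martingale theorem, a bound on consecutive iterates, and a lemma on slowly varying sequences. This article proves all four assertions of their theorem without these tools. The objective values are approximated arbitrarily well by the values of an envelope, and the envelope decreases up to a convergent series. The only probabilistic result needed is the convergence of real martingales bounded in $L^2$.

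**Key words.** convolutional dictionary learning, online dictionary learning, stochastic majorization-minimization, Moreau envelope, almost sure convergence

## 1. Introduction

### 1.1. Online dictionary learning

*Convolutional dictionary learning* seeks filters $d=(d^1,\dots,d^M)$ such that a typical signal $s$ is close to $\sum_m d^m*x^m$ for some sparse coefficient maps $x^m$. The quality of $d$ is measured by an expected sparse coding cost $F(d)$, which is nonconvex.

*Second-order online methods* [6, 9] read one signal at each step. They code it with the current dictionary and freeze the code, which gives a quadratic upper bound on the cost of that signal. The next dictionary $d_t$ minimizes an average $g_t$ of the bounds collected so far. In the method of Liu et al. [6], the average is weighted by a forgetting factor and the minimization is stopped early. Their main theorem states that $g_t(d_t)$ and $F(d_t)$ almost surely have a common limit, and that $d_t$ approaches the set of stationary points.

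### 1.2. The empirical-loss argument

The proof in [6] follows Mairal et al. [9], to whom it defers for three of its four assertions. A general version of the argument is given by Mairal [8, Propositions 3.3 and 3.4]. It compares both $g_t$ and $F$ with the empirical loss $F_t$, in five steps.

1. Empirical process theory gives a rate for $\mathbb E\sup_d|F_t(d)-F(d)|$, and almost sure uniform convergence.
2. That rate makes $g_t(d_t)$ a quasi-martingale, and shows that a weighted series of the gaps $g_t(d_t)-F_t(d_t)$ converges.
3. The distance $\|d_{t+1}-d_t\|$ is estimated, with additional work when the updates are inexact.
4. The gaps therefore vary slowly, and a lemma on series forces them to zero.
5. Stationarity follows by passing to a limit of the surrogates.

### 1.3. Contribution of this article

We prove the conclusions in the opposite order, beginning with $F(d_t)$, and never introduce $F_t$. The article provides:

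1. A direct proof that $F(d_t)$ converges (Proposition 2), from a one-step inequality for the envelope $\max_z\{F(z)-K[g_t(z)-g_t(d_t)]\}$. This inequality and Kronecker's lemma replace steps 1–4.
2. A complete proof of the theorem of [6], including the forgetting factor and early stopping (Theorem 1). No lemma of [6, 8, 9] is used.
3. Somewhat weaker hypotheses. Strong convexity is needed only eventually. Uniqueness of the sparse codes is needed only for stationarity, and only at accumulation points.

**Relationship with other works.** The analysis of Razaviyayn, Sanjabi, and Luo [11] also rests on the gap between the surrogate and the empirical loss. The framework of [8] was extended to approximate surrogates by Mensch et al. [10], and to dependent data and rates by Lyu [7]. We do not treat those extensions. Our last step is step 5, which we take from [8, 9, 11].

Another approach regards the coefficients of the surrogate as a Robbins–Monro sequence and invokes a general stochastic approximation theorem [2, 14]. Its usual Lyapunov function is the objective composed with the minimization map. Under the norm constraints considered here, that map need not be differentiable.

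The idea of using a Moreau envelope as the potential of a stochastic method is due to Davis and Drusvyatskiy [5]. Our envelope is an upper one, and its penalty is the algorithm's own surrogate. It is essentially a difference of two optimal values, and in this respect resembles the envelopes for difference-of-convex programs in [12, 13]. We are not aware of an earlier use of it for averaged surrogates.

## 2. Preliminaries

Signals lie in $\mathbb R^N$, coefficient maps in $\mathbb R^{MN}$, and dictionaries in $\mathbb R^n$, where $n=ML$ and $L$ is the filter size. Unmarked norms are Euclidean. Time is written as a subscript: our $d_t$ and $g_t$ are the $\mathbf d^{(t)}$ and $\mathcal F^{(t)}_{\rm mod}$ of [6].

### 2.1. Problem settings

Fix $\lambda>0$ and a distribution $P$ of signals. If images are split into regions, $P$ is the distribution of a region. For every $d\in\mathbb R^n$, put

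$$
\ell(d,x;s)=\frac12\Big\|\sum_{m=1}^M d^m*x^m-s\Big\|^2+\lambda\|x\|_1,\qquad
f(d;s)=\min_x\ell(d,x;s),\qquad F(d)=\mathbb E_{s\sim P}f(d;s).
$$

A minimizer of $\ell(d,\cdot\,;s)$ is called a *code*. The problem is to minimize $F$ over the compact convex set $C=\{d:\|d^m\|\le1\text{ for all }m\}$. The *stationary set* $V$ consists of the points $d\in C$ at which $F$ is differentiable and

$$
\langle\nabla F(d),z-d\rangle\ge0\qquad\text{for all }z\in C.
$$

We call $d\in C$ *regular* if its code is unique for $P$-almost every $s$. Lemma 1 shows that $F$ is differentiable at every regular point.

### 2.2. Second-order method: Algorithm 1

Fix a forgetting exponent $p\ge0$, a step size $\eta>0$, and constants $\tau_0,\alpha>0$. Set

$$
W_t=\sum_{k=1}^t k^p,\qquad w_t=\frac{t^p}{W_t}\le\frac{p+1}{t},\qquad \tau_t=\frac{\tau_0}{1+\alpha t}.
$$

**Algorithm 1** (Algorithm 2 of [6]). Choose $d_0\in C$. For $t=1,2,\dots$:

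1. Draw $s_t\sim P$ independently of the past.
2. Compute a code $x_t$ of $s_t$ for $d_{t-1}$, and let $\ell_t=\ell(\cdot,x_t;s_t)$.
3. Form $g_t=W_t^{-1}\sum_{k\le t}k^p\ell_k$. Equivalently, since $w_1=1$,
$$
g_t=(1-w_t)g_{t-1}+w_t\ell_t. \tag{1}
$$
4. Run FISTA [1] for $g_t$ on $C$, and stop at an auxiliary point $a_t$ for which
$$
d_t:=\operatorname{Proj}_C\big(a_t-\eta\nabla g_t(a_t)\big)\quad\text{satisfies}\quad\|d_t-a_t\|\le\tau_t. \tag{2}
$$

The spatial-domain and frequency-domain options in [6] are two ways of computing these same iterates. We use no property of FISTA other than (2).

Let $\mathcal G_t$ be the $\sigma$-algebra generated by the run through step $t$, and write

$$
u_t=g_t(d_t),\qquad \xi_t(z)=f(z;s_t)-F(z).
$$

### 2.3. Two classical facts

Beyond elementary analysis, we use the following results [15, Chapter 12].

- *Martingale convergence.* A real martingale with bounded second moments converges almost surely.
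- *Kronecker's lemma.* If $\sum_t c_t$ converges and $0<W_t\uparrow\infty$, then $W_T^{-1}\sum_{t<T}W_{t+1}c_t\to0$.

## 3. Convergence of Algorithm 1

**Assumption 1.** The support $S$ of $P$ is compact.

**Assumption 2.** Every $d\in C$ is regular.

**Assumption 3.** Almost surely, there are $\mu>0$ and $t_0\ge1$ such that $\nabla^2g_t\succeq\mu I$ for all $t\ge t_0$.

Each follows from the corresponding assumption of [6]. The numbers $\mu$ and $t_0$ may depend on the run. Appendix A compares the hypotheses and explains why we use Assumption 2 only locally.

**Proposition 1 (One step of the algorithm).** *Under Assumptions 1 and 3, there are numbers $\varepsilon_t\ge0$ with $\sum_t\varepsilon_t<\infty$ such that, for $t\ge t_0$ and $w=w_{t+1}$,*

$$
g_t(z)-u_t\ge\frac\mu4\|z-d_t\|^2-\varepsilon_t\qquad(z\in C), \tag{3}
$$

$$
g_{t+1}(z)\ge(1-w)g_t(z)+wF(z)+w\xi_{t+1}(z)\qquad(z\in\mathbb R^n), \tag{4}
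$$

$$
u_{t+1}\le(1-w)u_t+wF(d_t)+w\xi_{t+1}(d_t)+\varepsilon_{t+1}. \tag{5}
$$

These standard inequalities express the stopping rule, the majorization of $f(\cdot\,;s_{t+1})$ by $\ell_{t+1}$, and the equality of those two functions at $d_t$. See Appendix B.1.

**Proposition 2 (Convergence of the objective values).** *Under Assumptions 1 and 3, $F(d_t)$ converges almost surely to a finite limit $F_*$.*

This is the central step, and it is proved in Appendix B.2. We study

$$
\Phi_t=\max_{z\in C}\phi_t(z),\qquad \phi_t(z)=F(z)-K\,[g_t(z)-u_t]. \tag{6}
$$

For large $K$, the penalty keeps $\Phi_t$ close to $F(d_t)$. At a maximizer, $F$ exceeds its value at $d_t$ by at least $K$ times as much as $g_t$ does. Averaging in a new sample therefore raises the penalty at that point in conditional mean, up to summable errors, and so pushes $\Phi_t$ down. The noise enters only at the maximizer and at $d_t$. Both points are known before the sample is drawn, which is why no uniform estimate is required.

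**Proposition 3 (One-sided limits of the surrogates).** *Under Assumptions 1 and 3, almost surely,*

$$
\limsup_t u_t\le F_*,\qquad \liminf_t g_t(z)\ge F(z)\quad\text{for all }z\in\mathbb Q^n.
$$

Appendix B.3 obtains this by summing (4) and (5).

**Theorem 1 (Almost sure convergence of Algorithm 1).** *Under Assumptions 1 and 3, the following hold almost surely.*

1. *The sequence $g_t(d_t)$ converges.*
2. *$g_t(d_t)-F(d_t)\to0$.*
3. *The sequence $F(d_t)$ converges.*
4. *Every regular accumulation point of $(d_t)$ lies in $V$. Hence $\operatorname{dist}(d_t,V)\to0$ whenever all accumulation points are regular, and in particular under Assumption 2.*

This contains the main theorem of [6]. Appendix B.4 deduces it from the propositions by compactness.

**Other weights.** The proofs apply unchanged to (1) and (2) whenever $w_1=1$, $0<w_t<1$ for $t\ge2$, and

$$
\sum_t w_t=\infty,\qquad\sum_t w_t^2<\infty,\qquad\sum_t\tau_t^2<\infty.
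$$

One then takes $W_t=\prod_{k=2}^t(1-w_k)^{-1}$. Thus $w_t=t^{-\beta}$ is allowed for $1/2<\beta\le1$. The condition $\sum_t w_t^2\sqrt t<\infty$ in [8], which comes from the empirical process estimate, requires $\beta>3/4$.

## 4. Conclusions

The convergence theorem of [6] follows from the near monotonicity of the envelope (6), Kronecker's lemma, and compactness. Once the objective values are known to converge, pointwise and one-sided information about the surrogates is enough for the remaining assertions. The forgetting factor and the stopping tolerance enter only through summability conditions.

## Appendix A. Details of the assumptions

Nothing in this appendix is needed for the proof of Theorem 1.

### A.1. Comparison with the original assumptions

Assumption 1 is unchanged. In [6], Assumption 3 is imposed with $t_0=1$.

Assumption 2 is stated in [6] as uniqueness of the codes. It is then made quantitative as $D_\Lambda^TD_\Lambda\succeq\kappa I$, where $\kappa>0$, $Dx=\sum_m d^m*x^m$, and $\Lambda$ is the support of a code. This condition on the codes implies uniqueness. Indeed, two codes $x,x'$ satisfy $Dx=Dx'$ by strict convexity of the squared norm. A generic convex combination of them is a code whose support $\Lambda$ contains both supports, so injectivity of $D_\Lambda$ gives $x=x'$.

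### A.2. The local use of Assumption 2

When $M\ge2$, uniqueness on all of $C$ is too much to ask. If the filters are all equal, the coefficient maps can be summed into any one slot without increasing the cost, so a unique code must be zero. Optimality of zero is a separate condition on each filter, namely that its correlations with $s$ be at most $\lambda$ in absolute value. Zero would therefore be the code for every $d\in C$ and almost every $s$, in conflict with Assumption 3. Our proof makes no use of this degeneracy, and the local formulation of assertion 4 avoids it.

Even without uniqueness, every accumulation point $\bar d$ is stationary in the sense of Clarke [3]. Appendix B.4 produces a quadratic $\bar g\ge F$ that equals $F$ at $\bar d$ and is minimized over $C$ there. The Clarke directional derivative therefore satisfies

$$
F^\circ(\bar d;v)\ge\limsup_{\theta\downarrow0}\frac{F(\bar d)-F(\bar d-\theta v)}{\theta}\ge\langle\nabla\bar g(\bar d),v\rangle\qquad(v\in\mathbb R^n).
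$$

Thus $\nabla\bar g(\bar d)$ is a Clarke subgradient of $F$ at $\bar d$, and its negative is normal to $C$.

## Appendix B. Proofs of the propositions and the theorem

We first collect the consequences of Assumption 1.

**Lemma 1 (Bounds, noise, and differentiability).** *Under Assumption 1, the following hold with a deterministic constant $B$.*

(a) *The quadratics $\ell_t$ and $g_t$ have uniformly bounded coefficients and Hessians between $0$ and $BI$. The functions $\ell_t$, $g_t$, and $F$ are $B$-Lipschitz on $C$. The function $F-\frac B2\|\cdot\|^2$ is finite and concave on $\mathbb R^n$, so $F$ is continuous.*

(b) *If each $z_t\in\mathbb R^n$ is $\mathcal G_t$-measurable, then $\sum_t w_{t+1}\xi_{t+1}(z_t)$ converges almost surely.*

(c) *$F$ is differentiable at every regular point.*

*Proof.* (a) Let $R=\max_{s\in S}\|s\|^2/2$. Comparison with $x=0$ gives $0\le f\le R$ on $\mathbb R^n\times S$. Hence all codes lie in the compact set $X=\{x:\lambda\|x\|_1\le R\}$.

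The convex quadratics $\ell(\cdot,x;s)$ with $(x,s)\in X\times S$ have bounded coefficients. Choose $B$ to bound their Hessians and their gradients on $C$. Each of them is then $B$-Lipschitz on $C$ and becomes concave on subtracting $\frac B2\|\cdot\|^2$. Both properties are preserved by minima and averages.

(b) The variable $\xi_{t+1}(z_t)$ is bounded by $R$ in absolute value and has mean zero given $\mathcal G_t$. The partial sums thus form a martingale with second moments at most $R^2\sum_t w_t^2<\infty$.

(c) This is Danskin's argument [4]. Suppose that $x$ is the unique code for $(d,s)$, and let $x_h$ be a code for $(d+h,s)$. As $h\to0$, every limit point of $x_h\in X$ is a code for $(d,s)$, so $x_h\to x$. Using $f(d;s)\le\ell(d,x_h;s)$ and $f(d+h;s)\le\ell(d+h,x;s)$, we get

$$
\langle\nabla_d\ell(d,x_h;s),h\rangle\le f(d+h;s)-f(d;s)\le\langle\nabla_d\ell(d,x;s),h\rangle+\tfrac B2\|h\|^2.
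$$

So $f(\cdot\,;s)$ is differentiable at $d$, and its increment is at most $2B\|h\|$ in absolute value when $\|h\|\le1$. Dominated convergence gives the claim. ∎

### B.1. Proof of Proposition 1

Let $z\in C$ and $r=\|z-d_t\|$. The variational inequality for the projection in (2) gives

$$
\eta\langle\nabla g_t(a_t),z-d_t\rangle\ge\langle a_t-d_t,z-d_t\rangle\ge-\tau_tr.
$$

Also $\|\nabla g_t(d_t)-\nabla g_t(a_t)\|\le B\tau_t$. By strong convexity,

$$
g_t(z)-u_t\ge\frac\mu2r^2-(B+\eta^{-1})\tau_tr\ge\frac\mu4r^2-\varepsilon_t,
\qquad \varepsilon_t:=\frac{(B+\eta^{-1})^2\tau_t^2}{\mu}.
$$

This is (3), and $\sum_t\varepsilon_t<\infty$.

Inequality (4) follows from (1) and $\ell_{t+1}\ge f(\cdot\,;s_{t+1})$, and it is an equality at $z=d_t$. Finally, (3) at time $t+1$ gives $u_{t+1}\le g_{t+1}(d_t)+\varepsilon_{t+1}$, which proves (5). ∎

### B.2. Proof of Proposition 2

For each positive integer $K$, define $\phi_t$ and $\Phi_t$ by (6). When $K\nabla^2g_t\succeq(B+2)I$, Lemma 1(a) shows that $\phi_t+\|\cdot\|^2$ is concave. The strongly concave function $\phi_t$ then has a unique maximizer $y_t$ on $C$, and

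$$
\phi_t(z)\le\phi_t(y_t)-\|z-y_t\|^2\qquad(z\in C). \tag{7}
$$

At all other times, set $y_t=d_t$. A unique maximizer on a compact set depends continuously on the coefficients of $g_t$, so $y_t$ is $\mathcal G_t$-measurable. By Lemma 1(b), almost surely the series with terms

$$
\zeta_t=w_{t+1}\big[\xi_{t+1}(d_t)-\xi_{t+1}(y_t)\big]
$$

converges for every $K$.

Fix such a run on which Assumption 3 holds, and an integer $K\ge(B+2)/\mu$. The rest of the proof is deterministic. Let $t\ge t_0$ and $w=w_{t+1}$.

*The envelope is close to the objective.* Taking $z=d_t$ in (6) gives a lower bound. The Lipschitz bound on $F$ and (3) give an upper bound:

$$
0\le\Phi_t-F(d_t)\le\max_{r\ge0}\Big(Br-\frac{K\mu}4r^2\Big)+K\varepsilon_t=\frac{B^2}{K\mu}+K\varepsilon_t. \tag{8}
$$

*The old maximizer remains nearly optimal.* Up to an additive constant, $\phi_{t+1}-\phi_t$ equals $Kw(g_t-\ell_{t+1})$, which is $2KBw$-Lipschitz on $C$. Hence (7) gives

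$$
\Phi_{t+1}\le\phi_{t+1}(y_t)+\max_{r\ge0}\,(2KBwr-r^2)=\phi_{t+1}(y_t)+(KBw)^2. \tag{9}
$$

*The value at the old maximizer nearly decreases.* Put $\gamma=g_t(y_t)-u_t$, so that $\gamma\ge-\varepsilon_t$ by (3). The inequality $\phi_t(y_t)\ge\phi_t(d_t)$ says that $F(y_t)-F(d_t)\ge K\gamma$. Subtracting (5) from (4) at $z=y_t$, we obtain

$$
g_{t+1}(y_t)-u_{t+1}\ \ge\ (1-w)\gamma+wK\gamma-\zeta_t-\varepsilon_{t+1}\ \ge\ \gamma-K\varepsilon_t-\zeta_t-\varepsilon_{t+1},
$$

where the last step uses $0\le w(K-1)\le K$. Since $\Phi_t=F(y_t)-K\gamma$, substitution in (9) yields

$$
\Phi_{t+1}\le\Phi_t+c_t,\qquad c_t=K\zeta_t+K^2\varepsilon_t+K\varepsilon_{t+1}+(KBw_{t+1})^2. \tag{10}
$$

The series $\sum_t c_t$ converges, and $\Phi_t\ge F(d_t)\ge0$. Thus $\Phi_t-\sum_{k=t_0}^{t-1}c_k$ is nonincreasing and bounded below, and so $\Phi_t$ converges. By (8),

$$
\limsup_t F(d_t)-\liminf_t F(d_t)\le\frac{B^2}{K\mu}.
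$$

Letting $K\to\infty$ shows that the bounded sequence $F(d_t)$ converges. ∎

### B.3. Proof of Proposition 3

Multiply (5) by $W_{t+1}$, use $W_{t+1}(1-w_{t+1})=W_t$, and sum over $t_0\le t<T$. This gives

$$
u_T\le\frac{W_{t_0}u_{t_0}}{W_T}
+\frac1{W_T}\sum_{t=t_0}^{T-1}(W_{t+1}-W_t)F(d_t)
+\frac1{W_T}\sum_{t=t_0}^{T-1}W_{t+1}\big[w_{t+1}\xi_{t+1}(d_t)+\varepsilon_{t+1}\big].
$$

The first term tends to $0$. Almost surely, the second tends to $F_*$ by Proposition 2, and the third tends to $0$ by Lemma 1(b) and Kronecker's lemma. Hence $\limsup_T u_T\le F_*$.

For a fixed $z$, the same summation of (4) gives

$$
g_T(z)\ge F(z)+\frac{W_{t_0}\,[g_{t_0}(z)-F(z)]}{W_T}+\frac1{W_T}\sum_{t=t_0}^{T-1}W_{t+1}w_{t+1}\xi_{t+1}(z).
$$

The right side tends to $F(z)$ almost surely, for the same reasons. Since $\mathbb Q^n$ is countable, one null set serves for all rational $z$. ∎

### B.4. Proof of Theorem 1

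Fix a run on which Propositions 1–3 hold. Assertion 3 is Proposition 2.

By compactness of $C$ and Lemma 1(a), every subsequence has a further subsequence along which $d_t\to\bar d\in C$ and $g_t$ converges coefficientwise to a quadratic $\bar g$. Along it, $u_t\to\bar g(\bar d)$. Proposition 3 gives $\bar g\ge F$ on $\mathbb Q^n$, and hence on $\mathbb R^n$ by continuity. Therefore

$$
F_*=F(\bar d)\le\bar g(\bar d)\le\limsup_t u_t\le F_*,
$$

and equality holds throughout. Every subsequence of $(u_t)$ thus has a further subsequence tending to $F_*$. It follows that $u_t\to F_*$, which proves assertions 1 and 2.

Now let $\bar d$ be a regular accumulation point, and construct $\bar g$ as above from a subsequence tending to $\bar d$. Passing to the limit in (3) shows that $\bar d$ minimizes $\bar g$ over $C$. The function $\bar g-F$ is nonnegative on all of $\mathbb R^n$, vanishes at $\bar d$, and is differentiable there by Lemma 1(c). Its gradient at $\bar d$ is therefore zero, and

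$$
\langle\nabla F(\bar d),z-\bar d\rangle=\langle\nabla\bar g(\bar d),z-\bar d\rangle\ge0\qquad(z\in C).
$$

So $\bar d\in V$. If all accumulation points are regular, they all lie in $V$, and compactness of $C$ gives $\operatorname{dist}(d_t,V)\to0$. ∎
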